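\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sep}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\bp}{\mathbf p}
\newcommand{\bV}{\mathbf V}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Optimal separator spaces for sums-of-squares hierarchies\\ with correlative sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

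\begin{document}
\maketitle

\begin{abstract}
A correlatively sparse relaxation links neighboring cliques by linear equations, one for each test function on their separator. Under the running intersection property, we ask how many equations are needed to reach accuracy $\eps$ for all normalized objectives of a given degree $d\ge2$. The test functions may be chosen freely, but may not depend on the objective. For a fixed sparsity pattern and a separator with $s$ variables, the worst-case exponent is $\kappa(s)=\max\{2s/5,(s-1)/2\}$. On the cube, quadratics force $\Omega(\eps^{-\kappa(s)})$ equations, and as many Gram matrix entries in a sparse sums-of-squares relaxation with any fixed basis. On arbitrary compact semialgebraic domains, $O(\eps^{-\kappa(s)})$ polynomial test functions suffice, up to logarithmic factors when $s\ge5$, whatever the \L ojasiewicz exponents. This upper bound counts linking equations and does not bound the semidefinite blocks. The usual truncation by degree needs $\Omega(\eps^{-s/2})$ equations on the cube, so it is not optimal. However, $s/2$ is the optimal exponent on the cube if the constants must be polynomial in the number of variables.
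\end{abstract}

\tableofcontents

\section{Introduction}

The aim of this work is to find the smallest number of equations with which the cliques of a sparse sums-of-squares (SOS) relaxation can be linked. The problem to be relaxed is
\[
p_{\min}=\min_{x\in S}p(x),\qquad p=p_1+\dots+p_\ell,\qquad S=\{x\in\R^n: x_{J_j}\in S_j,\ j=1,\dots,\ell\},
\]
where the polynomial $p_j$ and the compact semialgebraic set $S_j$ involve only the variables of a clique $J_j\subset\{1,\dots,n\}$. The sparse hierarchy \cite{waki,lasserre} looks for the largest $\lambda$ such that
\[
p-\lambda=H_1+\dots+H_\ell,
\]
where $H_j$ is a polynomial in $x_{J_j}$ with an SOS certificate of nonnegativity on $S_j$ of degree at most $2r$. On the moment side, each clique has its own moment sequence. Neighboring sequences must agree on all monomials of degree at most $2r$ in their shared variables, which form the \emph{separator}.

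Convergence under the running intersection property and local Archimedean conditions was proved in \cite{lasserre,grimm}. The first rates are due to Korda, Magron and R\'ios-Zertuche \cite{kmr}. On the cube they obtain accuracy $\eps$ with degree $O(\eps^{-(\overline J+3)/2})$, where $\overline J$ is the largest clique size, and they compare the resulting semidefinite programs with the dense ones. Their proof has two steps. The first moves a polynomial of degree $O(1/\eps)$ across each separator, so that every summand becomes positive. The second certifies each summand by the dense methods of \cite{laurentslot,baldi}. Optimal dense rates have recently been announced, with formal proofs, in \cite{optimal}: the worst-case error is of order $r^{-4}$ on the cube and $r^{-2}\log^4r$ for general Archimedean constraints. For the first step, Nie, Qu, Tang and Zhang \cite{nie} characterize when the sparse hierarchy is exact and show that it need not be.

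These rates concern spaces truncated by degree, although the first step makes sense for any space of functions on the separator. This leaves open whether a better basis could do much more, for instance reach accuracy $\eps$ with $\operatorname{polylog}(1/\eps)$ test functions. We show that a better basis does help, and we determine the best exponent; see Table~\ref{tab}. We are not aware of earlier bounds of either kind for optimally chosen separator spaces.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
\bf domain & \bf separator space & \bf dimension & \bf ref.\\
\hline
$[-1,1]^n$ & truncated by degree & $O(\eps^{-s})$ & \cite[Lemma 11]{kmr}\\
$[-1,1]^n$ & truncated by degree & $\Omega(\eps^{-s/2})$ & Remark \ref{rem:degree}\\
general & truncated by degree & no exponent depending only on $s$ & Remark \ref{rem:degree}\\
$[-1,1]^n$ & any & $\Omega(\eps^{-\kappa(s)})$ & Theorem \ref{thm:lower}\\
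general & best possible & $O(\eps^{-\kappa(s)})$, with logarithms if $s\ge5$ & Theorem \ref{thm:upper}\\
$[-1,1]^n$ & best, constants $\operatorname{poly}(n)$ & exponent $s/2$ & Theorem \ref{thm:many}\\
\hline
\end{tabular}
\caption{Number of linking equations on a separator of size $s$ for worst-case accuracy $\eps$, over normalized objectives of degree at most $d$, with $d\ge2$ fixed.}
\label{tab}
\end{table}

Our arguments use several existing ideas. Relaxations that match prescribed test functions appear in the study of continuous graphical models \cite{wald}. The upper bound combines the clique elimination of \cite{grimm,kmr} with Ilmanen's insertion lemma \cite{ilmanen}, the Yomdin--Gromov lemma in the cellular form of \cite{bn}, and the multiscale use of random subspaces that goes back to Maiorov and Kashin \cite{maiorov,kashin}. The lower bound reduces to the approximation of ridge functions. There, the exponent $2s/5$ also follows from the $L^2$ estimate of Siegel and Xu \cite{siegelxu}. For the exponent $(s-1)/2$ we combine a ridgelet estimate \cite{candes} with a spectral argument in the spirit of \cite{forster}. Chains of binary expansions, which we use for Theorem~\ref{thm:many}, occur in \cite{bienstock}.

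\subsection{Notations}

We write $\R[x_J]_d$ for the polynomials of total degree at most $d$ in the variables $x_J=(x_i)_{i\in J}$. The Euclidean norm is $|\cdot|$, the supremum norm on the relevant cube is $\|\cdot\|_\infty$, and $t_+=\max(t,0)$. The constants $c,C>0$ may change from line to line, and never depend on $\eps$ or on the objective.

Throughout, $\ell\ge2$ and the cliques $J_1,\dots,J_\ell$ cover $\{1,\dots,n\}$. They have the running intersection property: for every $j\ge2$ there is a \emph{parent} $\pa(j)<j$ with
\[
\sep_j:=J_j\cap\bigcup_{k<j}J_k\subset J_{\pa(j)}.
\]
We assume that no clique contains another and that $s_j:=|\sep_j|\ge1$. Let $D_j$ consist of $j$ and its descendants in the tree defined by $\pa$. The cliques containing a given variable form a subtree. Hence the variables that occur both in a clique of $D_j$ and in a clique outside $D_j$ are exactly those of $\sep_j$.

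The sets $S_j\subset[-1,1]^{J_j}$ are compact and semialgebraic, and $S\ne\emptyset$. ``On the cube'' means that $S_j=[-1,1]^{J_j}$ for all $j$. The normalized objectives are
\[
\F_d=\Big\{\bp=(p_1,\dots,p_\ell):\ p_j\in\R[x_{J_j}]_d,\ \sum_j\|p_j\|_\infty\le1\Big\},
\]
and $p=\sum_jp_j$. For a finite set $\mathbf g_j\subset\R[x_{J_j}]$, we let $\mathcal Q_r(\mathbf g_j)$ be its quadratic module in the variables $x_{J_j}$, truncated at degree $2r$. Finally,
\[
\kappa(s)=\max\Big\{\frac{2s}5,\frac{s-1}2\Big\},\qquad
B_s(\eps)=\begin{cases}\eps^{-2s/5},& s\le4,\\ \eps^{-2}\log^4(1/\eps),& s=5,\\ \eps^{-(s-1)/2}\log(1/\eps),& s\ge6.\end{cases}
\]
Thus $B_s(\eps)$ is $\eps^{-\kappa(s)}$ up to a logarithmic factor.

\subsection{Results}

\begin{definition}
An \emph{interface} is a tuple $\bV=(V_2,\dots,V_\ell)$, where $V_j$ is a finite-dimensional space of bounded Borel functions on $[-1,1]^{\sep_j}$. It is \emph{polynomial} if every $V_j$ consists of polynomials. Given $q_j\in V_j$ and $q_1=0$, put
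\begin{equation}\label{eq:h}
h_j=p_j-q_j+\sum_{k:\,\pa(k)=j}q_k,\qquad j=1,\dots,\ell .
\end{equation}
Then $h_j$ depends only on $x_{J_j}$ and $\sum_jh_j=p$. The \emph{bound} and the \emph{error} of $\bV$ are
\[
\lb(\bp,\bV)=\sup_{q_j\in V_j}\ \sum_{j=1}^\ell\inf_{S_j}h_j\le p_{\min},\qquad
\err_d(\bV)=\sup_{\bp\in\F_d}\big(p_{\min}-\lb(\bp,\bV)\big).
\]
\end{definition}

The coefficients of $q_j$ are the multipliers of the equations that link clique $j$ to its parent, so $\dim V_j$ counts those equations. By Lemma~\ref{lem:cut} below, the usual sparse bound of order $r$ is at most $\lb(\bp,\bV)$ with $V_j=\R[x_{\sep_j}]_{2r}$.

\subsubsection{A lower bound on \texorpdfstring{$[-1,1]^n$}{the cube} for every basis}

\begin{theorem}\label{thm:lower}
For every $s\ge1$ there are $c,\eps_0>0$, depending only on $s$, with the following property. If $0<\eps\le\eps_0$ and $\bV$ is an interface on the cube with $\err_2(\bV)\le\eps$, then
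\[
\dim V_j\ge c\,\eps^{-\kappa(s)}\qquad\text{for every $j$ with $s_j=s$.}
\]
\end{theorem}

\begin{corollary}\label{cor:size}
Let $s=\max_js_j$, and let $\mathcal C_i$ be a set of nonnegative bounded Borel functions on $[-1,1]^{J_i}$, for $i=1,\dots,\ell$. Suppose that
\[
p-\min_{[-1,1]^n}p+\eps\in\mathcal C_1+\dots+\mathcal C_\ell\qquad\text{for all }\bp\in\F_2.
\]
If $0<\eps\le\eps_0$, then $\sum_i\dim\spn\mathcal C_i\ge c\,\eps^{-\kappa(s)}$. Here $c,\eps_0>0$ depend only on $s$.
\end{corollary}

Both statements are proved in Section~\ref{sec:prooflower}.

\paragraph{Discussion.}
Suppose that $\mathcal C_i$ consists of the functions $\sum_\nu g_\nu\,b_\nu^\top G_\nu b_\nu$ with $G_\nu\succeq0$, for fixed weights $g_\nu\ge0$ and fixed vectors of functions $b_\nu$. Then $\dim\spn\mathcal C_i$ is at most the number of entries of the matrices $G_\nu$. With a bounded number of blocks, one block must therefore have order $\Omega(\eps^{-\kappa(s)/2})$. This covers any prescribed choice of monomials, splines, or rational functions with fixed denominators. It does not cover bases chosen after reading the coefficients of $p$.

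For each quadratic used in the proof, $p-p_{\min}$ has a dense Schm\"udgen certificate of degree $4$. On these objectives a dense program of size independent of $\eps$ is exact, while every sparse program of the above form grows like a power of $1/\eps$. So the comparison of upper bounds in \cite[Proposition 3]{kmr} cannot be turned into a comparison of actual costs on every family of objectives, whichever basis is used.

\subsubsection{A matching upper bound on arbitrary domains}

\begin{theorem}\label{thm:upper}
Fix the cliques, the sets $S_j$ and a degree $d$. There is $C>0$ such that, for every $0<\eps\le1/2$, there is a polynomial interface $\bV$ with
\[
\err_d(\bV)\le\eps\qquad\text{and}\qquad\dim V_j\le C\,B_{s_j}(\eps),\quad j=2,\dots,\ell.
\]
Suppose in addition that each $S_j$ is defined by inequalities $\mathbf g_j$ that generate an Archimedean quadratic module in $\R[x_{J_j}]$. Then there is an order $r$, depending on $\eps$ but not on $\bp$, such that for every $\bp\in\F_d$ there are $q_j\in V_j$ and $\gamma_j\in\R$ with
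\begin{equation}\label{eq:sos}
h_j-\gamma_j\in\mathcal Q_r(\mathbf g_j)\quad(j=1,\dots,\ell),\qquad\sum_j\gamma_j\ge p_{\min}-\eps.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proofupper}.

\paragraph{Discussion.}
On the cube, for $d\ge2$, the optimal dimension is thus $\Theta(\eps^{-2s/5})$ when $s\le4$. It is $\eps^{-(s-1)/2}$ up to logarithmic factors when $s\ge5$. Since $\kappa(s)<s/2$, truncation by degree is suboptimal for every $s$.

The contrast is larger on general domains. For each odd $L$, Remark~\ref{rem:degree} gives an example with three variables and $s=1$ in which truncation by degree needs $\Omega(\eps^{1-L})$ test functions. Theorem~\ref{thm:upper} needs $O(\eps^{-2/5})$. Its exponent does not involve $n$, $d$, the clique sizes or the singularities of the sets $S_j$, and no constraint qualification is assumed.

The spaces $V_j$ are not explicit, and we do not bound the order $r$ in \eqref{eq:sos}. We do not know whether the total size in Corollary~\ref{cor:size} can be attained, or whether the logarithms for $s\ge5$ are necessary.

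\subsubsection{Bounds that are uniform in the number of variables}

The constant in \cite[Theorem 2]{kmr} is polynomial in $n$ when the clique size is fixed. Under that requirement the answer changes.

\begin{theorem}\label{thm:many}
The following holds on the cube.
\begin{enumerate}[label=(\roman*)]
\item For all cliques as above, all $d\ge1$ and all $\eps>0$, there is a polynomial interface with $\err_d(\bV)\le\eps$ and $\dim V_j\le(s_j+1)\big\lceil2d\sqrt{s_j\ell/\eps}\,\big\rceil^{s_j}$.
\item For every $s\ge1$ there is $c>0$ such that, for all large $k$, there are cliques of size at most $\max(s+1,3)$ on $n=s+4k$ variables with the following property. We have $s_2=s$ and $s_j=1$ for $j>2$, and
\[
\err_2(\bV)\le\eps:=4^{-k}/2000\qquad\text{implies}\qquad\dim V_2\ge c\,\eps^{-s/2}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Since $\ell\le n$, the bound in (i) is polynomial in $n$. In (ii) we have $n=O(\log(1/\eps))$. Hence no bound of the form $2^{o(n)}\eps^{-\alpha}$ with $\alpha<s/2$ is possible, and the constant in Theorem~\ref{thm:upper} must in general be at least exponential in $n$.

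\paragraph{Organization of the paper.}
Section~\ref{sec:widths} contains an upper and a lower estimate for approximation by linear spaces. Section~\ref{sec:sparse} shows that, on any domain, there is an exact sparse decomposition to which the upper estimate applies. The theorems are proved in Section~\ref{sec:proofs}. That section ends with a duality lemma that replaces Borel test functions by polynomials.

\section{Approximation by subspaces}\label{sec:widths}

We use without further comment the Tarski--Seidenberg theorem, semialgebraic choice, and the basic facts on semialgebraic dimension \cite{vdd}. The set $\F_d$ is semialgebraic and serves as a parameter space.

\begin{definition}
A \emph{regular family} in $k$ variables is a semialgebraic function $U\colon\F_d\times[-1,1]^k\to\R$ that is $C^1$ in the second argument, and such that $U(\bp,\cdot)$, its gradient and the Lipschitz constant of its gradient are bounded independently of $\bp$.
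\end{definition}

\begin{theorem}[Kashin \cite{kashin}, Garnaev--Gluskin \cite{gg}]\label{thm:kashin}
There is an absolute constant $C$ such that, for all $m,N\ge1$, some subspace $E\subset\R^m$ of dimension at most $N$ satisfies
\[
\min_{e\in E}\max_i|z_i-e_i|\le C\sqrt{\frac{\log(1+m/N)}N}\;|z|\qquad\text{for all }z\in\R^m.
\]
\end{theorem}

\begin{proposition}\label{prop:width}
Let $U$ be a regular family in $s$ variables. For $0<\eps\le1/2$ there is a space $W$ of bounded Borel functions on $[-1,1]^s$, of dimension at most $CB_s(\eps)$, such that every $U(\bp,\cdot)$ is within $\eps$ of $W$ in the supremum norm.
\end{proposition}

\begin{proof}
It suffices to achieve error $C\eps$. We drop $\bp$ from the notation. Let $H(\theta)$ be the Hessian of $U$ at the interior points where $\nabla U$ is differentiable, and let $H=0$ elsewhere in $\R^s$. Then $H$ is bounded and is semialgebraic in $(\bp,\theta)$. It is the derivative of $\nabla U$ almost everywhere in the cube.

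Divide $[-1,1]^s$ into $2^{is}$ equal cubes, which we call cubes of level $i$. For such a cube $Q$, let $\omega_Q\le C$ be the sum of the oscillations on $Q$ of the entries of $H$. We claim that
\begin{equation}\label{eq:osc}
\sum_{Q\text{ of level }i}\omega_Q\le C\,2^{i(s-1)}.
\end{equation}
Fix an entry $H_{\alpha\beta}$. The set $\{\theta:H_{\alpha\beta}(\theta)>t\}$ is given by sign conditions on finitely many fixed polynomials in $(\bp,t,\theta)$. For given $(\bp,t)$, its boundary lies in the zero set of the product of those polynomials that do not vanish identically in $\theta$. This product has bounded degree. By Wongkew's theorem \cite{wongkew}, the $\rho$-neighborhood of its zero set has volume at most $C\rho$ inside the cube, with $C$ depending only on $s$ and the degree. So the zero set meets at most $C2^{i(s-1)}$ cubes of level $i$. It meets every $Q$ with $\inf_QH_{\alpha\beta}<t<\sup_QH_{\alpha\beta}$, because $Q$ is connected. Integrating over $t$ in a bounded interval gives \eqref{eq:osc}.

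Let $T_Q$ be the quadratic whose value, gradient and Hessian at the center of $Q$ are those given by $U$, $\nabla U$ and $H$. The gradient of $U-T_Q$ is $\omega_Q$-Lipschitz on $Q$, so
\[
|U-T_Q|\le C4^{-i}\omega_Q\quad\text{on }Q.
\]
Let $U_i$ equal $T_Q$ on each cube $Q$ of level $i$, with common faces assigned by a fixed rule. Then $\|U-U_i\|_\infty\le C4^{-i}$.

On a cube $Q$ of level $i\ge1$, the difference $U_i-U_{i-1}$ is a quadratic bounded by $C4^{-i}\omega_{Q'}$, where $Q'\supset Q$ has level $i-1$. Expand it in the monomials of $Q$, rescaled to the unit cube, and collect all the coefficients in a vector $z_i\in\R^{m_i}$, where $m_i=\binom{s+2}22^{is}$. By \eqref{eq:osc} and $\omega_{Q'}\le C$,
\[
|z_i|^2\le C\,16^{-i}\,2^{i(s-1)}=C\,2^{i(s-5)}.
\]
The supremum norm of a piecewise quadratic is at most $C$ times its largest coefficient. Theorem~\ref{thm:kashin} therefore gives, for any $N_i\ge1$, a space $W_i$ that is independent of $\bp$, has dimension at most $N_i$, and approximates $U_i-U_{i-1}$ within
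\[
e_i=C\,2^{i(s-5)/2}\sqrt{\frac{\log(1+m_i/N_i)}{N_i}}.
\]
If $N_i=m_i$, we take all piecewise quadratics and $e_i=0$.

Put $i_1=\lceil\frac12\log_2(1/\eps)\rceil$ and $W=\R[\theta]_2+W_1+\dots+W_{i_1}$. The error is at most $C\eps+\sum_{i=1}^{i_1}e_i$. It remains to choose the $N_i$.

If $s\le4$, let $i_0=\lceil\frac25\log_2(1/\eps)\rceil$. Take $N_i=m_i$ for $i\le i_0$, and $N_{i_0+a}=\lceil2^{si_0-a/2}\rceil$ for $a\ge1$. Then
\[
e_{i_0+a}\le C\,2^{-5i_0/2}\sqrt a\;2^{a((s-5)/2+1/4)}\le C\eps\sqrt a\,2^{-a/4},
\]
and $\sum_iN_i\le C2^{si_0}+i_1\le C\eps^{-2s/5}$.

If $s=5$, take $N_i=\lceil i_1^3\eps^{-2}\rceil$. Since $\log(1+m_i/N_i)\le Ci_1$, we get $e_i\le C\eps/i_1$ and $\sum_iN_i\le Ci_1^4\eps^{-2}$.

If $s\ge6$, take $N_i=\lceil i_1\eps^{-2}2^{i(s-5)+(i_1-i)/2}\rceil$. Then $e_i\le C\eps2^{-(i_1-i)/4}$, and
\[
\sum_iN_i\le Ci_1\eps^{-2}2^{i_1(s-5)}\le Ci_1\eps^{-(s-1)/2}.
\]
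In all three cases $\sum_ie_i\le C\eps$ and $\dim W\le CB_s(\eps)$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $V$ be an $N$-dimensional space of bounded Borel functions on $[-1,1]^s$. Suppose that every function $y\mapsto(a\cdot y-b)_+^2$, with $|a|=1$ and $|b|\le1$, is within $\eps$ of $V$ in the supremum norm. If $\eps$ is small enough, then $N\ge c\,\eps^{-\kappa(s)}$. The constant and the threshold depend only on $s$.
\end{lemma}

\begin{proof}
Let
\begin{equation}\label{eq:psi}
\psi(t)=\sum_{i=0}^{s+3}(-1)^i\binom{s+3}i(t-i)_+^2 .
\end{equation}
This function is continuous, is supported in $[0,s+3]$, and equals $t^2$ on $[0,1]$. It is the $s$-th difference of an integrable function, namely the third difference of $t_+^2$. Hence its Fourier transform satisfies
\[
|\hat\psi(\omega)|^2\le C\min(1,|\omega|)^{2s}\le C|\omega|^{s-1}.
\]
For $\lambda\ge4(s+3)$, put $\phi_{a,b}(y)=\psi(\lambda(a\cdot y-b))$. We work in $L^2(\Omega)$, where $\Omega$ is the unit ball, and we let $\Pi$ be the orthogonal projection onto $V$.

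Let $|a|=1$ and $|b|\le1/4$. By \eqref{eq:psi} there is $q\in V$ with $\|q-\phi_{a,b}\|_\infty\le\delta:=2^{s+3}\lambda^2\eps$. The support of $\phi_{a,b}$ lies in the slab $|a\cdot y|\le1/2$, where the sections of $\Omega$ have volume between two positive constants. So
\[
c_1/\lambda\le\|\phi_{a,b}\|_2^2\le C_1/\lambda,\qquad\|\phi_{a,b}\|_1\le C_1/\lambda .
\]
Assume that $\delta\le c_1/(2C_1)$. Then
\[
\langle q,\phi_{a,b}\rangle\ge\|\phi_{a,b}\|_2^2-\delta\|\phi_{a,b}\|_1\ge\frac{c_1}{2\lambda},\qquad\|q\|_2^2\le C(\lambda^{-1}+\delta^2),
\]
and therefore
\begin{equation}\label{eq:projlow}
\|\Pi\phi_{a,b}\|_2^2\ge\frac{\langle q,\phi_{a,b}\rangle^2}{\|q\|_2^2}\ge\frac c{\lambda(1+\lambda\delta^2)}.
\end{equation}

Now let $g\in L^2(\Omega)$, extended by zero. The Fourier transform of $b\mapsto\langle g,\phi_{a,b}\rangle$ is $\lambda^{-1}\hat g(\omega a)\hat\psi(-\omega/\lambda)$. By Plancherel's theorem and polar coordinates,
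\[
\int_{|a|=1}\int_\R\langle g,\phi_{a,b}\rangle^2\,db\,da\le C\lambda^{-s-1}\int_{|a|=1}\int_\R|\hat g(\omega a)|^2|\omega|^{s-1}\,d\omega\,da\le C\lambda^{-s-1}\|g\|_2^2 .
\]
For $s=1$, the measure $da$ is the counting measure on $\{\pm1\}$. Sum this inequality over an orthonormal basis of the image of $V$ in $L^2(\Omega)$, and compare with \eqref{eq:projlow}. We obtain
\[
N\ge\frac{c\,\lambda^s}{1+\lambda^5\eps^2}.
\]
For small $\eps$, both $\lambda=\eps^{-2/5}$ and $\lambda=c_2\eps^{-1/2}$, with $c_2$ a small constant, meet the conditions on $\lambda$ and $\delta$. They give $N\ge c\eps^{-2s/5}$ and $N\ge c\eps^{-(s-1)/2}$, respectively.
\end{proof}

\section{Sparse decompositions on semialgebraic sets}\label{sec:sparse}

We first record that every sparse certificate has the form \eqref{eq:h}.

\begin{lemma}\label{lem:cut}
Let $p-\lambda=H_1+\dots+H_\ell$ on $[-1,1]^n$, where $H_i$ depends only on $x_{J_i}$. For $j\ge2$, the function $q_j=\sum_{i\in D_j}(p_i-H_i)$ depends only on $x_{\sep_j}$. With this choice, \eqref{eq:h} gives $h_1=H_1+\lambda$ and $h_j=H_j$ for $j\ge2$.
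\end{lemma}

\begin{proof}
We also have $q_j=\lambda-\sum_{i\notin D_j}(p_i-H_i)$, and the two expressions share only the variables of $\sep_j$. The formulas for $h_j$ follow by substitution.
\end{proof}

Call $f\colon\R^s\to\R$ \emph{$K$-concave} if $f-\frac K2|\cdot|^2$ is concave. For continuous $f$ this means that
\[
\Delta_vf(\theta):=f(\theta+v)+f(\theta-v)-2f(\theta)\le K|v|^2\qquad\text{for all }\theta,v.
\]
A finite infimum, over any index set, of $K$-concave functions is $K$-concave. If $f$ and $-f$ are both $K$-concave, then $f$ has a $K$-Lipschitz gradient, as one sees by mollifying.

The next lemma is Ilmanen's \cite{ilmanen}; see also \cite{bernard,fathi}. We include a proof, based on the regularity of convex envelopes \cite{kk}, because we need a semialgebraic formula.

\begin{lemma}\label{lem:ilmanen}
Let $a\le b$ be bounded functions on $\R^s$ such that $b$ is $K_1$-concave and $-a$ is $K_2$-concave. Let $G$ be the convex envelope of $g=b+\frac{K_2}2|\cdot|^2$, and let $U=G-\frac{K_2}2|\cdot|^2$. Then $a\le U\le b$, the function $U$ is $K_1$-concave, and $-U$ is $K_2$-concave.
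\end{lemma}

\begin{proof}
The function $a+\frac{K_2}2|\cdot|^2$ is convex and at most $g$, so $a\le U\le b$. As $G$ is convex, $-U$ is $K_2$-concave. If $\theta=\sum_i\mu_i\theta_i$ is a convex combination, then
\[
G(\theta+v)+G(\theta-v)\le\sum_i\mu_i\big(g(\theta_i+v)+g(\theta_i-v)\big)\le2\sum_i\mu_ig(\theta_i)+(K_1+K_2)|v|^2 .
\]
Taking the infimum gives $\Delta_vG\le(K_1+K_2)|v|^2$, that is, $\Delta_vU\le K_1|v|^2$.
\end{proof}

On a general domain, partial minima need not even be continuous, so Lemma~\ref{lem:ilmanen} does not apply to them directly. We will apply it after a change of coordinates that does not depend on the objective.

A \emph{basic cell} is a product of copies of $(0,1)$ and $\{0\}$. A continuous map $\phi$ from a basic cell in $\R^m$ to $\R^m$ is \emph{cellular} if each $\phi_i$ depends only on $t_1,\dots,t_i$ and is strictly increasing in $t_i$. Such maps are injective and preserve dimension. We call a map \emph{controlled} if it is semialgebraic and $C^2$, with bounded derivatives of orders $0$, $1$ and $2$. The following theorem is stated in \cite{bn} for subsets of $(0,1)^m$; the general case follows by rescaling.

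\begin{theorem}[Yomdin--Gromov lemma, cellular form \cite{bn}]\label{thm:yg}
Every bounded semialgebraic subset of $\R^m$ is the union of the images of finitely many controlled cellular maps.
\end{theorem}

We need charts that describe entire fibers at once; compare \cite{nz}.

\begin{lemma}\label{lem:charts}
Let $X\subset[-1,1]^s\times[-1,1]^m$ be semialgebraic, with projection $Y\subset[-1,1]^s$ and fibers $X_y$. Then $Y$ is covered by the images of finitely many controlled maps $\eta\colon(0,1)^s\to Y$ with the following property. For each $\eta$ there is a finite set $\Psi$ of controlled maps $\psi\colon(0,1)^s\times(0,1)^m\to[-1,1]^m$ such that
\[
X_{\eta(w)}=\{\psi(w,\xi):\psi\in\Psi,\ \xi\in(0,1)^m\}\qquad\text{for all }w\in(0,1)^s.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:yg}, $X$ is the union of the images of controlled maps
\[
(t,\xi)\mapsto(\phi_\alpha(t),\chi_\alpha(t,\xi)),
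\]
where $t$ ranges over a basic cell in $\R^s$ and $\phi_\alpha$ is injective. For a nonempty set $I$ of indices, let $Y_I$ be the set of points that lie in the image of $\phi_\alpha$ exactly when $\alpha\in I$. These sets partition $Y$. For $y\in Y_I$, the fiber $X_y$ is the union over $\alpha\in I$ of the images of $\chi_\alpha(\phi_\alpha^{-1}(y),\cdot)$.

The graph $\{(y,(\phi_\alpha^{-1}(y))_{\alpha\in I}):y\in Y_I\}$ is bounded and semialgebraic, of dimension at most $s$. Apply Theorem~\ref{thm:yg} to it. After adding dummy variables, it is the union of the images of controlled maps $w\mapsto(\eta(w),(t_\alpha(w))_{\alpha\in I})$ defined on $(0,1)^s$. For each of these, let $\Psi$ consist of the maps $(w,\xi)\mapsto\chi_\alpha(t_\alpha(w),\xi)$, $\alpha\in I$, again with dummy variables added to $\xi$. They are controlled by the chain rule.
\end{proof}

\begin{definition}
Let $A$ be a semialgebraic set. A function $f\colon\F_d\times A\to\R$ is \emph{tame} if $f(\bp,x)=F(\bp,\tau(x))$ for a regular family $F$ in some number $k$ of variables and a semialgebraic map $\tau\colon A\to[-1,1]^k$. The map $\tau$ does not depend on $\bp$ and need not be continuous.

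A function $u\colon\F_d\times[-1,1]^s\to\R$ is \emph{reduced} if there are a finite semialgebraic partition $(Y_i)$ of $[-1,1]^s$, semialgebraic maps $\theta_i\colon Y_i\to[-1,1]^s$, and regular families $U_i$ in exactly $s$ variables, such that
\begin{equation}\label{eq:reduced}
u(\bp,y)=U_i(\bp,\theta_i(y))\qquad\text{for }y\in Y_i.
\end{equation}
\end{definition}

Sums and products of tame functions are tame, as one sees by concatenating the maps $\tau$. The functions $p_j(x)$ and $p_{\min}$ are tame, and so are indicators of semialgebraic sets. Hence reduced functions are tame.

\begin{lemma}\label{lem:insert}
Let $f_i$ be tame on a semialgebraic set $A_i\subset[-1,1]^s\times[-1,1]^{m_i}$, for $i=1,2$. Suppose that
\[
f_1(\bp,y,x)+f_2(\bp,y,z)\ge0\qquad\text{whenever }(y,x)\in A_1\text{ and }(y,z)\in A_2.
\]
Then there is a reduced function $u(\bp,y)$ with $f_1-u\ge0$ on $A_1$ and $f_2+u\ge0$ on $A_2$.
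\end{lemma}

\begin{proof}
Write $f_i=F_i(\bp,\tau_i(\cdot))$, and apply Lemma~\ref{lem:charts} to
\[
X=\{(y,\tau_1(y,x),\tau_2(y,z)):(y,x)\in A_1,\ (y,z)\in A_2\}.
\]
Its projection $Y$ is the set of $y$ over which both $A_1$ and $A_2$ have nonempty fibers. Fix a chart $(\eta,\Psi)$ and write $\psi=(\psi^1,\psi^2)$. For $w\in(0,1)^s$ define
\begin{align*}
b(\bp,w)&=\inf_{x:\,(\eta(w),x)\in A_1}f_1(\bp,\eta(w),x)=\inf_{\psi,\xi}F_1(\bp,\psi^1(w,\xi)),\\
-a(\bp,w)&=\inf_{z:\,(\eta(w),z)\in A_2}f_2(\bp,\eta(w),z)=\inf_{\psi,\xi}F_2(\bp,\psi^2(w,\xi)).
\end{align*}
By hypothesis, $a\le b$. The functions $w\mapsto F_i(\bp,\psi^i(w,\xi))$ are bounded and have bounded Lipschitz gradients, uniformly in $\bp$, $\psi$ and $\xi$. They extend to $[0,1]^s$ with the same bounds. The infima of these extensions are the continuous extensions of $b$ and $-a$, so $a\le b$ holds on $[0,1]^s$.

Let $\rho\colon\R^s\to[0,1]^s$ act on each coordinate by $\theta\mapsto\frac12+\frac\theta{1+\theta^2}$. This map is controlled and sends $[-1,1]^s$ onto $[0,1]^s$. The functions $b(\bp,\rho(\cdot))$ and $-a(\bp,\rho(\cdot))$ are infima of functions with $K$-Lipschitz gradient on $\R^s$, for some $K$ independent of $\bp$. They are therefore $K$-concave. Lemma~\ref{lem:ilmanen} gives $U$ with $K$-Lipschitz gradient and
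\[
a(\bp,\rho(\theta))\le U(\bp,\theta)\le b(\bp,\rho(\theta)).
\]
Since $U$ is uniformly bounded, so is its gradient. By Carath\'eodory's theorem, the convex envelope is an infimum over convex combinations of $s+1$ points, so $U$ is semialgebraic in $(\bp,\theta)$. Thus $U$ restricts to a regular family on $[-1,1]^s$.

Let $\eta_i$ and $U_i$ be the maps obtained in this way from the finitely many charts. Partition $Y$ into semialgebraic sets $Y_i$ contained in the images of the $\eta_i$. Choose semialgebraic maps $\theta_i\colon Y_i\to(-1,1)^s$ with $\eta_i(\rho(\theta_i(y)))=y$, and define $u$ on $Y$ by \eqref{eq:reduced}. Both inequalities then hold over $Y$.

Finally, let $M$ bound $|f_1|$ and $|f_2|$. Put $u=M$ where the fiber of $A_1$ is empty, and $u=-M$ at the remaining points outside $Y$.
\end{proof}

\begin{proposition}\label{prop:exact}
There are reduced functions $u_j$ on $\F_d\times[-1,1]^{\sep_j}$, for $j=2,\dots,\ell$, with the following property. For every $\bp\in\F_d$, the choice $q_j=u_j(\bp,\cdot)$ in \eqref{eq:h} gives $h_1\ge p_{\min}$ on $S_1$ and $h_j\ge0$ on $S_j$ for $j\ge2$.
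\end{proposition}

\begin{proof}
Let $S^{(j)}$ be the set of points of $[-1,1]^{J_1\cup\dots\cup J_j}$ with $x_{J_i}\in S_i$ for all $i\le j$. We construct $u_\ell,\dots,u_2$ in this order. Suppose that the $u_k$ with $k>j$ have been found, and that the tame functions
\[
f_i=p_i+\sum_{k>j,\ \pa(k)=i}u_k,\qquad i\le j,
\]
satisfy $\sum_{i\le j}f_i\ge p_{\min}$ on $S^{(j)}$. This is true for $j=\ell$.

Apply Lemma~\ref{lem:insert} with $y=x_{\sep_j}$ to the function $f_j$ on $S_j$ and the function $\sum_{i<j}f_i-p_{\min}$ on $S^{(j-1)}$. Two points of these sets with the same $y$ combine to a point of $S^{(j)}$, so its hypothesis holds. We obtain a reduced function $u_j$ with
\[
f_j-u_j\ge0\ \text{ on }S_j,\qquad\sum_{i<j}f_i+u_j\ge p_{\min}\ \text{ on }S^{(j-1)}.
\]
All children of $j$ have larger index, so the first inequality says that $h_j\ge0$. The second is the induction hypothesis for $j-1$. For $j=2$ it says that $h_1\ge p_{\min}$.
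\end{proof}

\section{Proofs}\label{sec:proofs}

Both lower bounds use the following observation. Let $\bV$ be an interface on the cube with $\err_d(\bV)\le\eps$, and let $\bp\in\F_d$. Choose the $q_i$ so that $\sum_i\inf h_i\ge p_{\min}-2\eps$. Fix $j\ge2$, and sum \eqref{eq:h} over $D_j$ and over its complement. With $\gamma=\sum_{i\in D_j}\inf h_i$, this gives
\begin{equation}\label{eq:pinch}
p_{\min}-2\eps-\sum_{i\notin D_j}p_i\ \le\ q_j+\gamma\ \le\ \sum_{i\in D_j}p_i\qquad\text{on }[-1,1]^n.
\end{equation}

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:size}}\label{sec:prooflower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $y=x_{\sep_j}$. No clique contains another, so there are a variable $x'$ in $J_j\setminus\sep_j$ and a variable $x''$ in $J_{\pa(j)}\setminus\sep_j$. For $|a|=1$ and $|b|\le1$, put
\[
\xi=\frac{1+x'}2,\qquad\zeta=\frac{1+x''}2,\qquad t=\frac{a\cdot y-b}{\sqrt s+1}.
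\]
On the cube, $\xi$ and $\zeta$ range over $[0,1]$, and $|t|\le1$. Take
\[
p_j=\tfrac18(\xi+t)^2,\qquad p_{\pa(j)}=\tfrac18(\zeta^2-2\zeta t),
\]
and let all other summands be zero. Then $\bp\in\F_2$, and
\[
\min_\xi p_j=\tfrac18t_+^2,\qquad\min_\zeta p_{\pa(j)}=-\tfrac18t_+^2.
\]
In particular, $p_{\min}=0$. Optimizing \eqref{eq:pinch} over $\xi$ and $\zeta$ gives
\[
\tfrac18t_+^2-2\eps\le q_j(y)+\gamma\le\tfrac18t_+^2\qquad\text{for all }y\in[-1,1]^s.
\]
So $V_j+\R$ approximates every $(a\cdot y-b)_+^2$ within $16(\sqrt s+1)^2\eps$. Lemma~\ref{lem:ridge} completes the proof.
\end{proof}

The dense certificate of degree $4$ mentioned after Corollary~\ref{cor:size} comes from the identities
\[
8p=(\xi+t-\zeta)^2+2\xi\zeta,\qquad4\xi=(1+x')^2+(1-x'^2),\qquad4\zeta=(1+x'')^2+(1-x''^2).
\]

\begin{proof}[Proof of Corollary \ref{cor:size}]
We may assume that the spans are finite-dimensional. Let $V_j$ be the space obtained from $\R[x]_2+\sum_i\spn\mathcal C_i$ by setting all variables outside $\sep_j$ to zero. Then
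\[
\dim V_j\le\binom{s_j+2}2+\sum_i\dim\spn\mathcal C_i.
\]
The functions $q_j$ of Lemma~\ref{lem:cut} belong to $V_j$, so $\err_2(\bV)\le\eps$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}[Truncation by degree]\label{rem:degree}
Suppose that $V_j=\R[x_{\sep_j}]_D$. On the cube, the proof of Theorem~\ref{thm:lower} shows that $\psi(\lambda y_1)$ is within $1/4$ of $V_j$ for $\lambda=c\eps^{-1/2}$, with $\psi$ as in \eqref{eq:psi}. This bounded function rises from $0$ to $1$ between $y_1=0$ and $y_1=1/\lambda$. Bernstein's inequality gives $D\ge c\eps^{-1/2}$, and hence $\dim V_j\ge c\eps^{-s_j/2}$.

For an example on another domain, let $L\ge3$ be odd and take
\[
S_1=\{(y,z):z^L=y,\ y^2+z^2\le1\},\qquad S_2=\{(x,y):x^L=y,\ x^2+y^2\le1\},
\]
with $p_1=-z/2$ and $p_2=x/2$. Then $p=0$ on $S$. Error at most $\eps$ forces
\[
\tfrac12y^{1/L}-2\eps\le q_2(y)+\gamma\le\tfrac12y^{1/L}
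\]
on a fixed interval around $0$, for some constant $\gamma$. So $q_2$ rises by at least $\eps$ between $0$ and $(6\eps)^L$, and Bernstein's inequality gives $D\ge c_L\eps^{1-L}$.

Each curve meets the unit circle transversally, so the constraints of each clique have \L ojasiewicz exponent $1$. The exponent in \cite[Theorem 4]{kmr} depends only on these exponents and on the clique sizes. That theorem therefore cannot hold for large $L$ as stated in the version we cite. We do not use it.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

\emph{Overview.} Proposition~\ref{prop:exact} gives an exact decomposition whose separator functions are regular in coordinates that do not depend on the objective. We approximate them in those coordinates, and then pass to polynomials by duality.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $u_j$ be the functions of Proposition~\ref{prop:exact}. Fix $j$ and write $u_j$ as in \eqref{eq:reduced}. For each $U_i$, Proposition~\ref{prop:width} gives a space $W_i$ with accuracy $\eps/(4\ell)$. Let $V_j$ consist of the functions whose restriction to each $Y_i$ has the form $w_i\circ\theta_i$ with $w_i\in W_i$. These are bounded Borel functions. The number of pieces does not depend on $\eps$, so $\dim V_j\le CB_{s_j}(\eps)$.

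Given $\bp\in\F_d$, choose $q_j\in V_j$ within $\eps/(4\ell)$ of $u_j(\bp,\cdot)$. Each $q_j$ occurs in exactly two of the functions \eqref{eq:h}. Hence $\sum_j\inf_{S_j}h_j\ge p_{\min}-\eps/2$, and so $\err_d(\bV)\le\eps/2$. Lemma~\ref{lem:duality} below now gives both assertions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}

\begin{proof}[Proof of (i)]
Substitute $x_i=\cos\theta_i$. On a line with direction $v$, the function $p_j(\cos\theta)$ has exponential type at most $d|v|$. By Bernstein's inequality it is $K_j$-concave on $\R^{J_j}$, with $K_j=d^2\|p_j\|_\infty$.

We eliminate the cliques $j=\ell,\dots,2$ as in Proposition~\ref{prop:exact}, starting from $f_i=p_i(\cos\theta)$. At stage $j$ we have bounded $K_i$-concave functions $f_i$, for $i\le j$, with $\sum_{i\le j}K_i\le d^2$ and $\sum_{i\le j}f_i\ge p_{\min}$. Put
\[
b=\inf f_j,\qquad a=p_{\min}-\inf\sum_{i<j}f_i,
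\]
where both infima are over the variables outside $\sep_j$. Then $a\le b$, the function $b$ is $K_j$-concave, and $-a$ is $(\sum_{i<j}K_i)$-concave. Lemma~\ref{lem:ilmanen} gives a $K_j$-concave function $U_j$ between $a$ and $b$, with $d^2$-Lipschitz gradient. Add $U_j$ to $f_{\pa(j)}$ and $K_j$ to $K_{\pa(j)}$, and continue. At the end, the choice $q_j(y)=U_j(\arccos y)$ gives $h_1\ge p_{\min}$ and $h_j\ge0$ for $j\ge2$.

Let $R_j=\lceil2d\sqrt{s_j\ell/\eps}\rceil$, and divide $[0,\pi]^{s_j}$ into $R_j^{s_j}$ equal cubes. Let $V_j$ consist of the functions that are affine in $\arccos y$ on each cube. Taylor expansion at the centers approximates $U_j$ within $\pi^2d^2s_j/(8R_j^2)\le\pi^2\eps/(32\ell)$. Hence $\err_d(\bV)\le\pi^2\eps/16<\eps$, and Lemma~\ref{lem:duality} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\eta=2^{-k}$, and let $A$ be the set of odd multiples of $\eta$ in $(-1,1)$. In the variables $u_0,\dots,u_{k-1},\beta_1,\dots,\beta_k\in[-1,1]$, with $u_k:=0$, define
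\[
E(u,\beta)=\sum_{i=1}^k2^{-i}\big(e_i^2+1-\beta_i^2\big),\qquad e_i=u_i-2u_{i-1}+\beta_i .
\]
For $\beta\in\{\pm1\}^k$, the sums $\sum_i2^{-i}\beta_i$ run through $A$, and $\sum_i2^{-i}e_i=\sum_i2^{-i}\beta_i-u_0$. The Cauchy--Schwarz inequality then gives
\[
E\ge\dist(u_0,A)^2.
\]
As $E$ is affine in each $\beta_i$, this holds on the whole cube. If $u_0=\sum_i2^{-i}\beta_i\in A$, the choice $u_i=\sum_{l>i}2^{i-l}\beta_l$ gives $E=0$.

Take $y\in[-1,1]^s$ and two copies $(u,\beta)$ and $(u',\beta')$ of these variables. The cliques are $J_1=\{y,u_0'\}$ and $J_2=\{y,u_0\}$, followed by the variable sets of the summands of $E(u,\beta)$ and of $E(u',\beta')$, in increasing order of $i$. They have all the properties stated in the theorem.

Let $M=\lfloor2^{k-1}/s\rfloor$. For $m\in\{1,\dots,M\}^s$, put $t=\eta\,m\cdot y$, so that $|t|\le1/2$, and let
\[
P=(u_0-t)^2+E(u,\beta),\qquad P'=(u_0'-t-\eta)^2+E(u',\beta'),\qquad p=\frac{P+P'}{42}.
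\]
Assign each summand to its clique. The norms of the summands of $P$ add up to at most $4+17$, and likewise for $P'$. So $\bp\in\F_2$, and $\sum_{i\in D_2}p_i=P/42$.

Let $\varrho=\varrho(y)\in[0,1]$ be the distance from $m\cdot y$ to the odd integers. Then $\dist(t,A)=\eta\varrho$ and $\dist(t+\eta,A)=\eta(1-\varrho)$. Minimizing over all variables other than $y$, the properties of $E$ give
\[
\tfrac12\eta^2\varrho^2\le\min P\le\eta^2\varrho^2,\qquad\tfrac12\eta^2(1-\varrho)^2\le\min P'\le\eta^2(1-\varrho)^2.
\]
In particular, $42\,p_{\min}\ge\eta^2/4$. Since $84\eps\le\eta^2/20$, inequality \eqref{eq:pinch} shows that $Q=42(q_2+\gamma)/\eta^2\in V_2+\R$ satisfies
\[
\tfrac15-(1-\varrho)^2\le Q\le\varrho^2 .
\]
In particular, $|Q|\le1$.

Give $[-1,1]^s$ the uniform probability measure, and let $\chi_m(y)=\cos(\pi m\cdot y)=-\cos(\pi\varrho)$. The variable $\varrho$ is uniformly distributed on $[0,1]$. Use the upper bound on $Q$ where $\varrho\le1/2$ and the lower bound elsewhere. This gives
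\[
\langle Q,\chi_m\rangle\ge\int_0^{1/2}\Big(\frac15-2\varrho^2\Big)\cos(\pi\varrho)\,d\varrho=\frac4{\pi^3}-\frac3{10\pi}>\frac1{40}.
\]
So the projection of each $\chi_m$ onto $V_2+\R$ has norm at least $1/40$. The $\chi_m$ are orthogonal, with squared norm $1/2$. Bessel's inequality, summed over an orthonormal basis of $V_2+\R$, yields
\[
\frac{\dim V_2+1}2\ge\frac{M^s}{1600}.
\]
For large $k$ we have $M\ge c\,\eps^{-1/2}$, and the claim follows.
\end{proof}

\subsection{A duality lemma}

\begin{lemma}\label{lem:duality}
Let $\bV$ be an interface and let $\eps>\err_d(\bV)$. Then there is a polynomial interface $\bV'$ with $\dim V_j'\le\dim V_j$ and $\err_d(\bV')\le\eps$. Under the Archimedean assumption of Theorem~\ref{thm:upper}, there is an order $r$ such that \eqref{eq:sos} can be achieved with $q_j\in V_j'$ for every $\bp\in\F_d$.
\end{lemma}

\begin{proof}
Let $4\delta=\eps-\err_d(\bV)$. Choose a finite $\delta$-net $(\bp^\nu)$ of $\F_d$ for the norm $\sum_j\|p_j\|_\infty$. Let $\Phi_j$ be a vector of functions forming a basis of $V_j$. There are vectors $c_j^\nu$ and numbers $\gamma_j^\nu$ such that, with $q_j^\nu=c_j^\nu\cdot\Phi_j$,
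\begin{equation}\label{eq:net}
h_j^\nu-\gamma_j^\nu>0\ \text{ on }S_j,\qquad\sum_j\gamma_j^\nu\ge p^\nu_{\min}-\eps+3\delta .
\end{equation}
Keep $c_j^\nu$ and $\gamma_j^\nu$ fixed, and regard $\Phi=(\Phi_j)$ as variable. The functions $h_j^\nu-\gamma_j^\nu$ together define a function $\Lambda(\Phi)$ on the compact disjoint union $Z=\bigsqcup_{\nu,j}S_j$. It depends affinely on $\Phi$.

Suppose that $\Lambda(\Phi)$ is strictly positive for no polynomial $\Phi$. The strictly positive functions form an open convex cone in $C(Z)$. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mu$ on $Z$ with $\int\Lambda(\Phi)\,d\mu\le0$ for all polynomial $\Phi$. For every bounded Borel $\Phi$ we can write
\[
\int\Lambda(\Phi)\,d\mu=\int\Lambda(0)\,d\mu+\sum_j\int\Phi_j\cdot d\sigma_j,
\]
where $\sigma_j$ is a finite vector measure on $[-1,1]^{\sep_j}$. The last sum is linear and bounded above on polynomials, so it vanishes on them. By the Weierstrass theorem, every $\sigma_j$ is zero. Hence $\int\Lambda(\Phi)\,d\mu\le0$ for the original $\Phi$ as well, which contradicts \eqref{eq:net}.

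So \eqref{eq:net} holds for some polynomial $\Phi$. Let $V_j'$ be spanned by the components of $\Phi_j$. Given $\bp\in\F_d$, take $\bp^\nu$ within $\delta$ of it, and put
\[
q_j=q_j^\nu,\qquad f_j=p_j-p_j^\nu,\qquad\gamma_j=\gamma_j^\nu-2\|f_j\|_\infty.
\]
Then $\sum_j\gamma_j\ge p^\nu_{\min}-\eps+\delta\ge p_{\min}-\eps$, and
\[
h_j-\gamma_j=(h_j^\nu-\gamma_j^\nu)+(f_j+2\|f_j\|_\infty)>0\quad\text{on }S_j.
\]
This proves $\err_d(\bV')\le\eps$.

For the last assertion, recall Putinar's theorem \cite{putinar}: under the Archimedean assumption, every polynomial in $x_{J_j}$ that is strictly positive on $S_j$ lies in $\mathcal Q_r(\mathbf g_j)$ for some $r$. There are only finitely many polynomials $h_j^\nu-\gamma_j^\nu$. The compact set $\{f+2:f\in\R[x_{J_j}]_d,\ \|f\|_\infty\le1\}$ lies in the open set of polynomials in $\R[x_{J_j}]_d$ that are strictly positive on the cube. It is therefore contained in the convex hull of finitely many of them. So a single order $r$ serves for all $\bp$.
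\end{proof}

\begin{thebibliography}{99}\small
\bibitem{baldi} L. Baldi and B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023.
\bibitem{bernard} P. Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova} 124, 2010.
\bibitem{bienstock} D. Bienstock and G. Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{bn} G. Binyamini and D. Novikov. The Yomdin--Gromov algebraic lemma revisited. \emph{Arnold Math. J.} 7, 2021. arXiv:2009.02082.
\bibitem{optimal} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{candes} E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
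\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{fathi} A. Fathi and M. Zavidovique. Ilmanen's lemma on insertion of $C^{1,1}$ functions. \emph{Rend. Semin. Mat. Univ. Padova} 124, 2010.
\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{gg} A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR} 277, 1984.
\bibitem{grimm} D. Grimm, T. Netzer and M. Schweighofer. A note on the representation of positive polynomials with structured sparsity. \emph{Arch. Math.} 89, 2007.
\bibitem{ilmanen} T. Ilmanen. The level-set flow on a manifold. \emph{Proc. Sympos. Pure Math.} 54, Part 1, 1993.
\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
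\bibitem{kk} B. Kirchheim and J. Kristensen. Differentiability of convex envelopes. \emph{C. R. Acad. Sci. Paris S\'er. I} 333, 2001.
\bibitem{kmr} M. Korda, V. Magron and R. R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824, version of March 2023.
\bibitem{lasserre} J. B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.} 17, 2006.
\bibitem{laurentslot} M. Laurent and L. Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optim. Lett.} 17, 2023.
\bibitem{maiorov} V. E. Maiorov. Discretization of the problem of diameters. \emph{Uspekhi Mat. Nauk} 30, 1975.
\bibitem{nie} J. Nie, Z. Qu, X. Tang and L. Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882, 2024.
\bibitem{nz} D. Novikov and B. Zak. Fortifying the Yomdin--Gromov algebraic lemma. arXiv:2301.04953, 2023.
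\bibitem{putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42, 1993.
\bibitem{siegelxu} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.
\bibitem{waki} H. Waki, S. Kim, M. Kojima and M. Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM J. Optim.} 17, 2006.
\bibitem{wald} Y. Wald and A. Globerson. Tightness results for local consistency relaxations in continuous MRFs. \emph{Proc. UAI}, 2014.
\bibitem{wongkew} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.} 159, 1993.
\end{thebibliography}

\end{document}
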